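# Greedy State Merging on Gaussian Waypoints: A Nearly Linear Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `Learn-Structure` of Dixon, Dolan and Khosla builds a hidden Markov model by grouping waypoints into states, subject to a budget $\epsilon$ on the sum of squared deviations within each state. Its output is locally minimal. We show that on random Gaussian data the output is nevertheless almost as large as the input.

Fix the dimension $d$, the budget $\epsilon>0$, and a target model with nondegenerate Gaussian emissions and positive initial and transition probabilities. A single Gaussian is allowed. With high probability, the algorithm creates at least $n\exp(-O((\log\log n)^{18}))$ states from $n$ waypoints. The fewest states that meet the same budget number $\Theta(n^{d/(d+2)})$, and a simple online rule attains this order. The algorithm therefore exceeds the optimum by a factor of $n^{2/(d+2)-o(1)}$, and the exponent in its quadratic running-time bound is attained on typical inputs.

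## 1 Introduction

A system that learns from demonstrations should summarize them, since a model that keeps a state for nearly every observation is slow to update and to query. The Predictive Robot Programming system of Dixon, Dolan and Khosla (2004) summarizes the waypoints of a manipulator by a Continuous-Density Hidden Markov Model (CDHMM). Its algorithm, `Learn-Structure`, gives each waypoint to the node whose resulting sum of squared deviations is smallest. If that sum would exceed $\epsilon$, it creates a new node. The nodes become the states of the model.

Dixon et al. prove that the output is *$\epsilon$-compact*: every node meets the budget, and no two nodes can be merged. They note that this need not minimize the number of nodes. They also give a quadratic bound on the running time, by considering the case in which nothing is merged.

A bad input is easy to construct. If the waypoints alternate between two positions at distance $\sqrt{2\epsilon}$, the algorithm creates about $n/2$ nodes where two suffice. However, Dixon et al. model the user as a random walk through a CDHMM with Gaussian errors, and one might expect local minimality to be adequate on such data.

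In this paper, we show that it is not. For every fixed target with nondegenerate Gaussian emissions and positive initial and transition probabilities, the algorithm creates $n^{1-o(1)}$ nodes, whatever fixed $\epsilon>0$ is chosen. The optimum is $\Theta(n^{d/(d+2)})$. This determines, up to a factor $n^{o(1)}$, how far the size of the model can be reduced under the same budget.

Section 2 reviews related work. Section 3 states the results and determines the optimum. Section 4 proves the lower bound, and Section 5 gives conclusions and limitations.

## 2 Related Work

State merging has been studied for probabilistic automata (Ron et al., 1998) and for hidden Markov models (Stolcke & Omohundro, 1994), with other merging criteria. As a clustering method, `Learn-Structure` is closer to BIRCH (Zhang et al., 1996), which keeps the same sufficient statistics. BICO (Fichtenberger et al., 2013) also caps the sum of squares of each cluster, but restricts insertions to radii that shrink with depth in a tree.

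Work on online clustering has examined the need for extra clusters (Ackerman & Dasgupta, 2014; Liberty et al., 2016) and the effect of input order (Moshkovitz, 2021). Our question is nearer to the average-case analysis of online bin packing (Shor, 1986), except that the size of an item depends on the contents of its bin. We know of no earlier lower bound for `Learn-Structure` on random input, beyond the bound that applies to every partition.

The exponent $d/(d+2)$ is familiar from quantization (Graf & Luschgy, 2000), and the rule that attains it is a capacity-limited quadtree in the spirit of Frahling and Sohler (2005). Theorem 1 is a routine combination of these ideas. Our contribution is Theorem 2. Its proof borrows the hierarchical grouping of rare events from multiscale percolation (Kesten et al., 2012), and the summation over connected families from cluster expansions (Kotecký & Preiss, 1986). It uses no theorem from either paper.

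## 3 The Learning Algorithm

### 3.1 Representing Nodes

After a linear change of coordinates, the precision matrix of Dixon et al. is the identity and $\epsilon=1$. Consider a node with waypoints $x_1,\dots,x_m\in\mathbb R^d$. Its *center* $c$ is their mean, and its *slack* is $s=1-\sum_i|x_i-c|^2$. Its *bid* for a point $x$ is the slack it would have after taking $x$:

$$g(x)=s-\frac{m}{m+1}|x-c|^2 .$$

`Learn-Structure` gives each waypoint to the highest bidder, if that bid is nonnegative. We call this a *step* of that node. Otherwise, a new node is *born*. A node with one waypoint is a *singleton*.

The *ball* of a node is $\{g\ge0\}$, and its radius lies between $\sqrt s$ and $\sqrt{2s}$. The function $\max(g,0)$ is $2\sqrt s$-Lipschitz. A step at $x$ costs at least $|x-c|^2/2$ of slack. Since the sum of squared deviations is monotone under inclusion (Dixon et al., 2004, Lemma 2), **the bid of a node at any fixed point never increases**. We write $H$ for the maximum of zero and all current bids.

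### 3.2 Modeling the User

**Definition 1.** A waypoint sequence is a *Gaussian source* if there are finitely many distinct nondegenerate Gaussian densities and a constant $\alpha>0$ with the following property. Given the earlier waypoints, each waypoint has a density that is a mixture of these Gaussians, with every weight at least $\alpha$.

Independent samples from a Gaussian form such a source. So does a concatenation of independent tasks of prescribed lengths, drawn from a CDHMM with nondegenerate Gaussian emissions and positive initial and transition probabilities. Ties between bids have probability zero.

Let $K_n$ be the number of nodes that `Learn-Structure` creates from the first $n$ waypoints. Let $K_n^*$ be the fewest nodes in any partition of these waypoints that meets the budget. Constants may depend on $d$ and on the source in the normalized coordinates.

### 3.3 The Optimal Number of Nodes

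**Theorem 1.** *For a Gaussian source, almost surely $K_n^*=\Theta(n^{d/(d+2)})$. An online rule that never reassigns a waypoint attains this order with $O(\log n)$ dictionary operations per waypoint.*

*Proof.* Tile space by root cubes of diameter one, and subdivide them dyadically. A cube of diameter $2^{-j}$ is a node that may hold $4^j$ waypoints, so it meets the budget. Give each waypoint to the largest cube containing it that is not full. The depth is $O(\log n)$.

If a root $Q$ receives $n_Q$ waypoints, it uses at most $\min(2^{dj},2^d4^{1-j}n_Q)$ cubes at depth $j$. The sum over $j$ is $O(n_Q^{d/(d+2)})$. Put $w_Q=(1+\operatorname{dist}(0,Q))^3$. By Hölder's inequality,

$$\sum_Q n_Q^{d/(d+2)}\le\Big(\sum_Q n_Qw_Q\Big)^{d/(d+2)}\Big(\sum_Q w_Q^{-d/2}\Big)^{2/(d+2)} .$$

The last sum converges, and $\sum_Q n_Qw_Q=O(n)$ almost surely by the martingale strong law.

For the lower bound, let $a=n^{-1/(d+2)}$. Almost surely, for large $n$, all waypoints lie in $B(0,n)$ and every ball of radius $a$ holds $O(na^d)$ of them. This follows from Chernoff bounds on a grid, since the conditional densities are bounded. If $K_n^*\le na^2/2$, then half of the waypoints lie within $a$ of their centers, which forces $K_n^*=\Omega(a^{-d})$. Both $na^2$ and $a^{-d}$ equal $n^{d/(d+2)}$. ∎

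### 3.4 The Number of Nodes Created

**Theorem 2.** *For every Gaussian source there is a constant $C$ such that, with probability $1-O(n^{-8})$,*

$$K_n\ge n\exp\big(-C(\log\log n)^{18}\big).$$

The algorithm compares each waypoint with every existing node. The Borel–Cantelli lemma therefore gives the following consequence.

**Corollary 3.** *For a Gaussian source, almost surely $K_n/K_n^*=n^{2/(d+2)-o(1)}$, and `Learn-Structure` makes $n^{2-o(1)}$ similarity evaluations.*

## 4 Lower Bound Derivation

### 4.1 Overview

Informally, the waste occurs in the tail of the distribution, where the density is steep. A node born there quickly takes a waypoint on its dense side and moves away. Few nodes therefore settle at a tail location, compared with the number of waypoints that land there. An isolated node typically loses a constant fraction of its slack at each step, so it takes few waypoints. Most waypoints at that location must then create nodes.

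The difficulty is crowding. Nodes that are close together shield one another from distant waypoints, and can last much longer. We do not exclude crowding near the mode. Instead, we place a barrier around a tail location and show that crowding never occurs above the barrier.

Section 4.3 defines two conditions that express the absence of crowding. Section 4.4 shows that nodes are short-lived while these conditions hold. Sections 4.5–4.8 use this to show that neither condition can be the first to fail.

### 4.2 Scales and Continuous Time

Let $n$ be large, and set

$$\ell=\log\log n,\qquad k=\lceil\log n\rceil,\qquad \theta=\ell^{-3},\qquad R=\ell^9,$$

$$\omega=e^{\ell^6},\qquad \Gamma=e^{\ell^7},\qquad T=e^{\ell^8},\qquad \lambda=e^{-R/12}.$$

Each of $k,\omega,\Gamma,T,1/\lambda,n$ eventually exceeds every fixed power of its predecessor, and $e^{R\theta}=\omega$. We write $A\preceq B$ for $A\le\omega^{O(1)}B$.

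Choose a ray along which the leading term of each difference of component log-densities is nonzero. Far along it, one component dominates. Move the origin to a point of the ray, at distance $\Theta(R)$, where the gradient of the dominant log-density is $R\mathbf e$ for a unit vector $\mathbf e$. That component dominates throughout $B(0,20/\theta)$. Define

$$\varphi(x)=\exp(R\,\mathbf e\cdot x),\qquad U_0=B(0,1/\Gamma),\qquad U=B(0,2/\Gamma),\qquad D=B(0,10/\theta).$$

Let waypoints arrive in continuous time with intensity $f_t(x)$, defined as the conditional density of the next waypoint divided by its value at the origin. Then

$$\varphi\preceq f_t\preceq\varphi\ \text{ on }B(0,20/\theta),\qquad |f_t-1|\le\zeta=O(R/\Gamma)\ \text{ on }U. \tag{1}$$

The *intensity* of a set $A$ is $\int_Af_t$. The total intensity is at most $\exp(O(\ell^{18}))$. We stop at a fixed time $t^*=n\exp(-O(\ell^{18}))$, chosen so that its integral is at most $n/2$.

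We realize the process from a unit Poisson process $\Pi$ of atoms (position, positive mark, time). An atom becomes a waypoint if its mark is at most $f_t(x)$. We use three standard facts (Brémaud, 1981; Last & Penrose, 2017).

- **Time change.** The number of waypoints in a predictable region, in the clock of its integrated intensity, is a stopped unit Poisson process.
- **Void bound.** A predictable set has measure at least $w$ and contains no atom of $\Pi$ with probability at most $e^{-w}$.
- **Mecke formula.** For $F\ge0$, the expected sum of $F(\mathbf z,\Pi)$ over tuples $\mathbf z$ of distinct atoms is $\int\mathrm E\,F(\mathbf z,\Pi\cup\mathbf z)\,d\mathbf z$.

A *seed for $z$* is a pair of waypoints $x_1,x_2\in B(z,2)$ whose times satisfy

$$0<t_2-t_1\le\frac{\lambda\varphi(z)}{\varphi(x_1)\varphi(x_2)}. \tag{2}$$

With probability $1-O(n^{-8})$, the following hold up to time $t^*$.

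- **(G1)** At most $n$ waypoints arrive, and no slack falls below $n^{-20}$.
- **(G2)** For each of the $n^{O(1)}$ predictable regions used below and every time interval, the number of waypoints and the integrated intensity are each at most twice the other plus $\omega$.
- **(G3)** For each $z\in\theta\mathbb Z^d\cap D$, no interval of length $T^2/\varphi(z)$ contains the first times of $k$ disjoint seeds for $z$.

For (G1), a given waypoint falls in the set $\{0\le g<n^{-20}\}$ of a given node with probability $O(n^{-10})$. For (G2), use the time change and Poisson tail bounds. For (G3), the Mecke formula bounds the probability for a fixed interval of twice that length by $(\omega^{O(1)}\lambda T^2)^k\le n^{-R/24}$, and $n^{O(1)}$ intervals suffice.

We assume (G1)–(G3) from now on.

### 4.3 The Barrier

Define

$$u(x)=\operatorname{dist}(x,U_0),\qquad r=u/\Gamma+(\theta u/5)^2,\qquad b=r^2 .$$

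The function $r$ is $\theta$-Lipschitz on $D$ and $(2/\Gamma)$-Lipschitz on $U$. The ratio $r/u$ increases with $u$ and lies in $[1/\Gamma,\theta]$ on $D\setminus U_0$.

A node is *$p$-high at $x$* if $g(x)>p\,b(x)$, and is *$p$-high* if this holds somewhere. We call it *exposed*, *counted* or *relevant* when $p$ is $1$, $1-\theta^2$ or $1-2\theta^2$, respectively. Once lost, these properties are never regained.

**Lemma 4.** *A relevant node has the following properties.*

1. *$b(c)\le(1+5\theta^2)s$. Its ball lies in $B(0,6/\theta)$, and $r\le2\sqrt s$ on its ball.*
2. *For $0\le p\le1$, on its ball outside $B(c,8\theta\sqrt s)$, the function $g-pb$ increases toward $c$ at rate at least $4\theta\sqrt s$.*
3. *If it is not exposed, then for as long as it stays relevant, its center stays within $6\theta\sqrt s$ of $c$ and its slack stays above $(1-17\theta^2)s$.*

*Proof.* Let the node be relevant at $z$. Then $r(z)\le1.01$, which locates its ball. Put $t=|z-c|$. We have $s\ge(1-2\theta^2)(b(z)+t^2/2)$, and

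$$b(c)\le(r(z)+\theta t)^2\le(1+2\theta^2)(b(z)+t^2/2).$$

This proves part 1. Part 2 follows because $|\nabla g(x)|\ge|x-c|$, while $|\nabla b|\le4\theta\sqrt s$ on the ball.

For part 3, we have $s\le b(c)$. Let $(c',s')$ be a later relevant state, and now put $t=|c'-c|$. Monotonicity of bids gives $s'\le s-t^2/2$. Part 1 gives $s'\ge s-2\theta t\sqrt s-5\theta^2s$. Together these imply both claims. ∎

**Definition 2.** A *box* $\beta$ consists of a size $\rho=2^{-i}\in[n^{-10},1]$ and a grid cube of side $\theta\rho$ with center $z\in D$. Its *speed* is $v(\beta)=\varphi(z)\rho^d$.

An *arrival* is a step by a node that is exposed or a singleton just before the step, and relevant just after it. The arrival is *at* the box whose cube contains the new center and for which the new slack lies in $(\rho^2/4,\rho^2]$. The *home* of a relevant non-singleton is the box of its latest arrival.

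By Lemma 4, a node with home $\beta$ has slack in $[\rho^2/5,\rho^2]$ and center within $(6+\sqrt d)\theta\rho$ of $z$.

Let $\tau$ be the first time at which one of the following fails, or $t^*$ if neither does.

- **(A)** At most $k$ distinct nodes arrive at any box $\beta$ in any interval of length $T/v(\beta)$.
- **(B)** No box is the home of more than $2k$ counted nodes at once.

On $[0,\tau]$, both hold with their bounds increased by one. All times and intervals $I$ below lie in $[0,\tau]$.

### 4.4 Bounding Lifetimes

Put $p_j=1-2\theta^2+j\theta^2/k$ for $0\le j\le k$.

**Lemma 5.** *Suppose that a box $\beta$ of size $\rho$ is never the home of more than $Q$ nodes that are $p_j$-high. For $\kappa\in[1/n,1]$, consider the points that would go to such a node and cost it at least $\kappa\rho^2$ of slack. The time in $I$ during which these points have intensity at least $\nu$ is*

$$\preceq\frac{Q+1+v(\beta)|I|/T}{\kappa\nu}.$$

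*Proof.* We may round $\kappa$ down to a power of two. By (A), at most $Q+(k+1)(1+v(\beta)|I|/T)$ nodes are involved. Each takes at most $1/\kappa$ such steps. Apply (G2). ∎

We will combine this with an elementary observation.

> **(∗)** Suppose that $\preceq1$ nodes would receive all the points of a ball of radius $\varrho$. Half of its volume is at distance $\succeq\varrho$ from all of their centers. Hence one of them would receive a set of volume $\succeq\varrho^d$ on which each step costs $\succeq\varrho^2$.

**Lemma 6.** *A node born at $c\in D$ remains a singleton for time $\preceq e^{-R/3}/\varphi(c)$. For $y>0$, the time in $I$ during which some singleton in $D$ has $\varphi(c)\ge ye^{-R/6}$ is $\preceq|I|/T+1/y$.*

*Proof.* Coexisting singletons are more than $\sqrt2$ apart. While the node is a singleton, every other node has a negative bid at $c$: older nodes did not take $c$, and younger nodes were born outside its ball. On $B(c,1/3)$ their bids are at most $2/3$, so the singleton wins there. This ball has intensity $\succeq e^{R/3}\varphi(c)$, and (G2) gives the first claim.

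Cover $D$ by $\preceq1$ cubes of side $\theta$. During $I$, the cube containing $c$ holds $\preceq1+\varphi(c)|I|$ different singletons. Multiplying by the lifetime and summing gives the second claim. ∎

Let $\delta=\theta^{11}$. Let $X(y)$ be the set of times at which $H(z)\ge(1-\theta^2)b(z)+\delta$ for some $z$ with $\varphi(z)\ge y$.

**Lemma 7.** $|X(y)\cap I|\preceq|I|/T+1/y$.

*Proof.* Discard the times described in Lemma 6. At each remaining time of $X(y)$, choose a qualifying $z$ that maximizes $\varphi$. On $A=B(z,\delta/10)$ we have $H\ge(1-\theta^2)b+\delta/2$. Every node that wins somewhere on $A$ therefore has slack at least $\delta/2$ and is counted at $z$. By (B) and the separation of singletons, there are $\preceq1$ such nodes.

The center $c$ of each satisfies $\varphi(c)\preceq\varphi(z)$. Indeed, if $\varphi(c)>\varphi(z)$, then $s<(1-\theta^2)b(c)+\delta$ by the choice of $z$. Hence

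$$|z-c|^2/2\le s-g(z)\le4\theta|z-c|+\delta,$$

and $|z-c|\le9\theta$.

By (∗), one of these nodes would receive a set of intensity $\succeq\varphi(z)$ on which each step costs $\succeq1$. If it has a home $\beta$, this intensity is $\succeq\max(y,v(\beta))$. There are $\preceq1$ possible homes, and Lemma 5 bounds the time for each.

If it is a singleton, then $\varphi(c)<ye^{-R/6}$. The singletons in its $\theta$-cube take $\preceq1+ye^{-R/6}|I|$ steps during $I$. Applying (G2) to the points that they would receive gives the same bound. ∎

Moving toward the center of a node shows that

$$\text{if }s>\theta^2,\text{ every point of its ball is within }\theta\text{ of a point with }g\ge\theta\sqrt s/2. \tag{3}$$

Let $X_0$ be the set of times at which the ball of a node with slack above $\theta^2$ meets $B(0,6\theta)$. By (3), $X_0\subseteq X(\omega^{-7})$, so

$$|X_0\cap I|\preceq|I|/T+1. \tag{4}$$

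The whole life so far of such a node lies in $X_0$, so its age is $\preceq1$.

**Lemma 8.** *Let $z\in D$ and $0<s\le1$. The time in $I$ during which some node with slack at least $s$ is exposed somewhere in $B(z,\theta\sqrt s)$ is*

$$\preceq\frac{|I|}T+\frac1{\varphi(z)s^{d/2}} .$$

*In particular, a node with slack at least $s$ that is exposed at $z$ has age $\preceq1/(\varphi(z)s^{d/2})$.*

*Proof.* If $|z|\ge2\theta$, then $\theta^2b\ge\delta$ on $B(z,\theta)$, and Lemma 7 applies.

Otherwise, discard $X_0$. At each remaining time in question, consider the exposed nodes with slack $s'\in[s,\theta^2]$ and center within $2\sqrt{s'}$ of $z$. There is at least one. Choose one with the largest slack $s'$.

Within $8\theta\sqrt{s'}$ of its center $c$ there is a point $z'$ with

$$g(z')\ge(1-\theta^2)b(z')+\theta^2s'/4 .$$

If $b(c)\le s'/2$, take $z'=c$. Otherwise, take the exposed point supplied by Lemma 4(2), at which $b\ge s'/4$.

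Every winner on $A=B(z',\theta^2\sqrt{s'}/100)$ is then counted and has slack $s''\ge\theta^2s'/5$. Since $A\subseteq B(z,3\sqrt{s'})$ and we have discarded $X_0$, also $s''\le\theta^2$. If $s''\ge36s'$, its center $c''$ would satisfy

$$r(c'')\le2\sqrt{s'}+\theta\sqrt{2s''}<\sqrt{s''},\qquad |c''-z|\le\sqrt{2s''}+3\sqrt{s'}\le2\sqrt{s''}.$$

This contradicts the choice of $s'$.

The winners thus have homes among $\preceq1$ boxes, with speeds within a factor $\omega^{O(1)}$ of $(s')^{d/2}$. Apply (B), (∗) and Lemma 5, and sum over the $O(\log n)$ dyadic ranges of $s'$. For the last claim, take $I$ to be the life of the node so far. ∎

### 4.5 Bounding Occupancy

Lemma 8 does not apply to nodes just beneath the barrier. We use the slope of the barrier to show that they cannot accumulate.

**Lemma 9.** *Condition (B) holds throughout $[0,\tau]$.*

*Proof.* Let $Q_j$ be the largest number of $p_j$-high nodes that ever share a home. Fix $j<k$ and a box with size $\rho$, center $z_0$ and speed $v$. Let $I$ be a maximal interval during which it is the home of some $p_{j+1}$-high node. We will show that

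$$v|I|\le\Gamma^{O(1)}(Q_j+1). \tag{5}$$

Every such node arrives during $I$. Thus (A) and (5) give $Q_{j+1}\le k+2+Q_j/3$. Since $Q_0\le n$, it follows that $Q_k\le2k$, which is (B).

Write $u_0=u(z_0)$ and $r_0=r(z_0)$, and let

$$Y=B\big(z_0,(20+d)(\theta\rho+\theta^2u_0)\big).$$

By Lemma 4, $r_0\le2\rho$ and $u_0\le\min(2\Gamma\rho,7/\theta)$. In particular, $Y$ has radius $O(\theta)$. Discard the times at which a singleton is centered in $Y$, or a node with slack at least $\rho^2/10$ is exposed in $Y$. By Lemmas 6 and 8, these times have measure at most $\Gamma^{O(1)}(|I|/T+1/v)$.

At a remaining time, our $p_{j+1}$-high node is not exposed, by Lemma 4(2). Hence $r_0\ge0.4\rho$. The radius of $Y$ is then $O(\theta^2u_0)$, so $u=(1+o(1))u_0$ and $r=(1+o(1))r_0$ on $Y$. It follows that $b\ge\rho^2/10$ on $Y$, and so $P=H/b\le1$ there.

Lemma 4(2) gives a point $z_1$, within $8\theta\rho$ of the center of our node, with $P(z_1)>p_{j+1}$. Choose $z\in Y$ to maximize $P(z)-|z-z_1|/(2u_0)$. Then $P(z)>p_{j+1}$ and $|z-z_1|\le4\theta^2u_0$, and

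$$P(x)\le P(z)+\frac{|x-z|}{2u_0}\qquad(x\in Y). \tag{6}$$

Let $A=B(z,r_0\Gamma^{-3})$. A node that is relevant at $x\in A$ has

$$|x-c|\le|\nabla g(x)|\le7\theta r_0, \tag{7}$$

since otherwise moving a distance $\theta r_0$ along its gradient would give $g>b$ in $Y$. Applying this to the winner at $z$ shows that $P\ge P(z)-\Gamma^{-3}>p_j$ on $A$. Every winner on $A$ is thus $p_j$-high. By (7), it is centered in $Y$, is not a singleton, and has slack $\Theta(\rho^2)$.

We next show that every step in $A$ is costly. Put $a=r_0^2/(2u_0)$, and suppose that the winner at $x\in A$ has $|x-c|<a/50$. Let $x'$ lie at distance $a$ from $x$ toward the origin. Then

$$g(x')\ge g(x)-1.04a^2,\qquad b(x')\le b(x)\big(1-a/u(x)\big)^2 .$$

Since $a^2/r_0^2=a/(2u_0)$, these give $P(x')\ge P(x)+a/u_0$. As $a/u_0\ge1/(2\Gamma^2)$, this contradicts (6).

Every step in $A$ therefore costs at least $\rho^2\Gamma^{-3}$. The intensity of $A$ is at least $v/\Gamma^{O(1)}$, and its winners have homes among $\Gamma^{O(1)}$ fixed boxes of speed $\preceq v$. Lemma 5 now gives

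$$|I|\le\Gamma^{O(1)}\big(|I|/T+(Q_j+1)/v\big),$$

which implies (5). ∎

### 4.6 Arrivals at Large Boxes

The next lemma is where the steepness of the density yields a gain.

**Lemma 10.** *Let a relevant non-singleton have center $c$. Its first two waypoints form a seed for every $z$ within $O(\theta)$ of $c$, and it was a singleton for time $\preceq1/\varphi(c)$.*

*Proof.* Put $\xi=\sqrt{1-s}$. Its first two waypoints $x_1,x_2$ lie within $\xi$ of $c$. Let $a=\sqrt2\,\xi-4\sqrt\theta$. If $a\ge0$, the singleton bid at least $s+8\theta$ at $x_1+a\mathbf e$. By Lemma 4(1), $b\le s+7\theta$ at that point, so the singleton was exposed there.

For large $n$, $\max(1/3,a)\ge\xi+1/11$. Lemmas 6 and 8 therefore give

$$t_2-t_1\preceq e^{-R(\xi+1/11)}/\varphi(x_1).$$

Both claims follow, since $\varphi(x_2)\le e^{R\xi}\varphi(c)$ and $\varphi(c)\le e^{R\xi}\varphi(x_1)$. ∎

Let $s_0$ be the power of four in $(\Gamma^{-6}/4,\Gamma^{-6}]$. A box is *large* if $\rho^2>s_0$, and *small* otherwise. The ball of a relevant node with slack at most $s_0$ lies in $U$.

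**Lemma 11.** *Condition (A) holds throughout $[0,\tau]$ for large boxes.*

*Proof.* A node arriving at $\beta$ with new center $c$ has age $\preceq1/v(\beta)$. If it was a singleton, this follows from Lemma 10. Otherwise it was exposed, with bid $g^-$ and slack $s^-$, and Lemma 4(1) gives $g^-(c)-b(c)\ge-5\theta^2s^-$. By Lemma 4(2), it was exposed within $18\theta$ of $c$, so Lemma 8 applies.

Let $z\in\theta\mathbb Z^d$ be nearest to the center of $\beta$. A violation of (A) would give $k$ disjoint seeds for $z$ in an interval of length $2T/v(\beta)\le T^2/\varphi(z)$. This contradicts (G3). ∎

### 4.7 Representing Small Nodes by Threads

Counting seeds does not suffice for small boxes. We must also show that interactions cannot steer the few surviving nodes to the same place. For this purpose, we describe their histories in a form that is invariant under translation.

A step is *fine* if it is an arrival at a small box, or is taken by an exposed node with slack at most $s_0$. A node is *near* if it is exposed and its ball meets $U$. A node is near at all times before a fine step.

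**Lemma 12.** *There is an integer $L$, with $\omega\le L\preceq1$, such that the following hold for every node up to any of its fine steps. At most $L$ waypoints fall in its ball. While its ball lies in $U$, the product of its age and the volume of its ball is at most $L$, and so is the time integral of that volume.*

*Proof.* We claim that $\text{age}\cdot\varphi(x)s^{d/2}\preceq1$ for every $x$ in the ball. If $s\le\theta^2$, the ball lies in $B(0,3\theta)$, and Lemma 8 applies. If $s>\theta^2$, then $b\le9\theta^2s$ on the ball. By (3), the node is exposed within $\theta$ of $x$, and Lemma 8 applies again.

At age $t$, the ball thus has intensity $\preceq\min(1/t,e^{3R})$. The integral up to time $n$ is $\preceq1$. Apply (1) and (G2). ∎

A larger node can take many waypoints away from a small one. We will omit the details of a history during a few such periods. Let $\Delta=\lceil\Gamma^{4d}\rceil$, let $J$ be the least integer with $2^J>2k$, and put $M=\Delta L^{J+2}$. Then $J=O(\ell)$ and $M=\Gamma^{O(1)}$. An *interval of order $j$* has the form $[i\Delta L^j,(i+1)\Delta L^j)$ with $i$ an integer.

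A node raises an *alarm* when it is first near with slack at most $\theta^2$. It raises a second alarm at the start of the next interval of order zero. At the first alarm its age is $\preceq1$, by (4), and its center is within $2\theta$ of the origin. By Lemma 10 and (G3), any interval of length $T$ contains fewer than $2k$ alarms.

Let $E$ be the union of $X_0$ and, for $0\le j\le J+2$, the part of each interval of order $j$ that follows its $2^j$-th alarm. Evaluating states just before each time makes $E$ predictable.

**Lemma 13.** *Each node that raises an alarm or takes a fine step can be assigned $O(\ell)$ disjoint intervals with integer endpoints, called* suspensions, *with the following properties. The first contains its birth time and starts at the integer part $\sigma$ of that time. All lie in $[\sigma,\sigma+2M]$. Moreover:*

1. *A node that is near at a time outside $E$ has raised an alarm and is not suspended.*
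2. *When such a node is near and not suspended, its slack is at most $s_0$.*
3. *Up to any fine step, the integral of its ball's volume over unsuspended times in $E$ is $O(\ell)$.*

*Proof.* A node that takes a fine step but raises no alarm has slack above $\theta^2$ until that step, and is not exposed afterward. Its life up to the step lies in $X_0$, and the single suspension $[\sigma,\sigma+\Delta]$ suffices.

Otherwise, let $t_0$ be the time of its first alarm. Suspend it until the end of the order-zero interval containing its second alarm. Its life up to then lies in $E$. Afterward its age exceeds $\Delta$, so Lemma 8 gives part 2.

For $1\le j\le J+2$, consider the times with $\Delta L^{j-1}\le t-t_0\le\Delta L^j$. The ball has volume at most $L/(\Delta L^{j-1})$ at these times, which are covered by two intervals of order $j$. In each interval, the contributions to $E$ of order at least $j$ form a terminal segment. Before that segment, fewer than $2^{j-i}$ subintervals of order $i<j$ contribute. Thus at most one of order $j-1$ contributes, and the lower orders have total length at most $8\Delta L^{j-2}$.

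Suspend the node on the terminal segment and on the contribution of order $j-1$, clipped to $[t_0,t_0+M]$ and shrunk to integer endpoints. Merge overlapping suspensions. These suspensions lie in $E$, which gives part 1. The lower orders and the rounding add $O(1)$ to the integral for each $j$.

For $W\ge M$, the alarms contribute length at most $2k(2+W/T)\Delta L^J$ to the range $W\le t-t_0\le2W$, where the volume is at most $L/W$. The sum over the $O(\log n)$ dyadic ranges is $o(1)$. By (4), the same dyadic summation from $W=\Delta$ shows that $X_0$ contributes $\preceq1/T+1/\Delta=o(1)$. ∎

**Definition 3.** A *thread* consists of an integer $\sigma$, a system of $O(\ell)$ suspensions with integer endpoints in $[\sigma,\sigma+2M]$ starting at $\sigma$, a *threshold* $h\in[n^{-21},1]$ that is a power of $1-1/\Gamma$, and at most $L$ items at times in $[\sigma,\sigma+2n]$. An item is one of the following.

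- A *batch*, given by a size $a\le L$, a mean and a sum of squared deviations. Each suspension delivers at most one batch, at its end.
- A *listed point* $(x,t)$, with $t$ outside the suspensions.

The first item is a batch, delivered by the first suspension. The items determine a center, slack and bid at each later time. The *tube* is the set of $(x,t)$ such that $t$ is an unsuspended time between the first and last items and $x$ is in the ball just before $t$. The *core* is the part of the tube where $g>h$.

We require that the slack stays positive, that each later batch has its mean within distance 2 of the current center, and that the tube has volume at most $L$. Each listed point must lie in the tube, and also in the core unless it is the last item.

A node with a chosen fine step defines a thread that ends with that step. Its waypoints within each suspension form a batch, and the others are listed. Its threshold is the largest allowed value strictly below the slack $s^*$ just before the chosen step.

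At that moment, the node is exposed at some point $z$, so $b(z)<s^*$. At an earlier unsuspended time, with slack $s$, its ball contains $z$ and lies in $U$. Hence $b\le h+O(s/\Gamma)$ on that ball. The part of the core where $g\le b$ therefore has volume $O(L\Gamma^{-1/2})\le1$.

For a family of $q$ distinct nodes with chosen fine steps, define

$$V=\bigcup_i\{(x,t)\in\text{core}_i:\ g_i(x)>b(x),\ t\notin E\}.$$

The preceding estimate and Lemma 13 give

$$|V|\ge\Big|\bigcup_i\text{core}_i\Big|-O(\ell q). \tag{8}$$

The family is *closed* if every waypoint in $V$ is a listed point of one of its threads.

### 4.8 Arrivals at Small Boxes

We measure threads by counting measure on their discrete data and Lebesgue measure on listed points and batch means. For the sum of squares $\varsigma$ of a batch, we use $\varsigma^{-1/2}d\varsigma$ on $(0,1]$, or a unit mass at zero if $a=1$. This measure is invariant under translations by $\mathbb R^d\times\mathbb Z$. The *anchor* of a thread consists of its first batch mean and $\sigma$.

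A tuple of threads is *legal* if, at each listed point that is not a last item, its thread outbids every other thread whose core contains that point. Families arising from the algorithm are legal. Define

$$w=\mathbf 1\{\text{legal}\}\exp\Big(-\Big|\bigcup_i\text{core}_i\Big|\Big).$$

Two threads are *linked* in either of two cases.

- A listed point of one lies in the tube of the other.
- For some box size $\rho$, each has an item such that the two item times are within $3T\rho^{-d}$ and the two resulting centers are within $3\rho$.

A tuple is *connected* if its links form a connected graph.

For two fixed threads, the relative translations that link them have measure at most $T^2$. The second case contributes $\preceq T$. For the first, ball volumes decrease in time, so their sum over the integer shifts of a given time is at most $L+O(\ell)$, and there are at most $2L$ listed points.

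**Lemma 14.** *For $q\le Lk$, the integral $W_q$ of $w$ over connected $q$-tuples with first anchor in $[0,1)^d\times\{0\}$ is at most $T^{O(q)}$.*

*Proof.* We first bound the integral over all $N$-tuples. Fix their anchors, their discrete data and their batches, describing each later batch mean by its offset from the current center.

Generate the listed points by the following jump process, in which suspended threads take nothing. A thread whose next listed point is not its last item takes it with unit intensity on the part of its core where it outbids the other threads whose cores contain the point. These regions are disjoint. A thread whose next listed point is its last item takes it with intensity $1/L$ on its ball.

Since each tube has volume at most $L$, the probability density of a legal outcome is at least $(eL)^{-N}w$. Thus $w$ integrates over the listed points to at most $(eL)^N$. The fixed data other than the anchor have measure $M^{O(\ell)}=T^{O(1)}$ per thread. For some $Z=T^{O(1)}$, it follows that

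$$\int_{N\text{-tuples anchored in }S}w\le(Z|S|)^N. \tag{9}$$

We now pack many connected tuples into one region. Let $S\subset\mathbb R^d\times\mathbb Z$ be a very large cube, and put $N=\lfloor|S|/(2q^2T^2)\rfloor$. Place $N$ connected $q$-tuples in turn, each with its first anchor in $S$ and with no link to the earlier ones. Whatever the shape of the next tuple, at most half of $S$ is forbidden.

A union of legal tuples with no links between them is legal, and its weight is at least the product of their weights. These configurations therefore have total weight at least $(W_q|S|/2)^N$. Connected tuples have bounded extent, so all anchors lie in a fixed set of measure at most $2|S|$.

There are at least $(N!)^{q-1}$ partitions of $Nq$ labels into blocks of size $q$. Different partitions give disjoint sets of configurations, because the blocks are the connected components. By (9),

$$(N!)^{q-1}(W_q|S|/2)^N\le(2Z|S|)^{Nq}.$$

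Using $N!\ge(N/e)^N$ gives $W_q\le2(2Z)^q(e|S|/N)^{q-1}=T^{O(q)}$. ∎

**Lemma 15.** *The probability that (G1)–(G3) hold and there is a connected closed family of $q$ nodes, with $k\le q\le Lk$, is $O(n^{-8})$.*

*Proof.* Fix $q$ and the discrete data of the threads. Designate the following atoms of $\Pi$: every listed point, the first two waypoints of each node, every waypoint in a batch of size at most four, and the last three waypoints in each larger batch.

Each designated batch point $x$ lies in $B(0,2)$. We also fix $\varphi(x)$ up to a factor of two, which takes $O(R)$ choices per point. We apply the Mecke formula to the designated atoms and integrate in three stages.

*Marks and times.* By (1), listed points have marks at most $1+\zeta$. Their marks contribute $(1+\zeta)^L=O(1)$ per thread.

A batch point has mark $\preceq\varphi(x)$. The birth time lies in $[\sigma,\sigma+1)$, and the first two waypoints form a seed for the origin, by Lemma 10. By (2), their marks and times contribute $\preceq\lambda$.

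Any other point of the first batch comes within time $T/\varphi(x)$ of the birth. If the slack exceeds $\theta^2$, this follows from the proof of Lemma 12. Otherwise $\varphi(x)\preceq1$ and the age is at most $2M$. Points of later batches lie in $U$ and come within time $2M$ of the birth. Altogether, the marks and times of the designated batch points range over a fixed set of measure at most $\lambda T^{O(1)}$ per thread.

*Batch positions.* Fix these marks and times, the listed points and the undesignated atoms. Consider a batch of size $a\ge5$, with last three points $y_1,y_2,y_3$. Its other points are determined by the run before the time of $y_1$. Let them have mean $c_0$ and sum of squares $\varsigma_0$.

Describe the triple by its mean $\bar y$ and its orthogonal component $\mathbf y\in\mathbb R^{2d}$. The batch has mean and sum of squares

$$\mu=\frac{(a-3)c_0+3\bar y}{a},\qquad \varsigma=\varsigma_0+\frac{3(a-3)}a|\bar y-c_0|^2+|\mathbf y|^2 .$$

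The triple is determined by $\mu$, $\varsigma$ and the direction $\hat{\mathbf y}$, and

$$dy_1\,dy_2\,dy_3=O(a^d)\,|\mathbf y|^{2d-2}\,d\mu\,d\varsigma\,d\hat{\mathbf y}\le O(L^d)\,\varsigma^{-1/2}\,d\mu\,d\varsigma\,d\hat{\mathbf y}.$$

For a batch of size at most four, polar coordinates on all of its points give the same domination by the batch measure.

Order the triples by their first times. The quantities $c_0,\varsigma_0$ for one triple do not depend on later triples. We may therefore make these substitutions successively, from the last triple to the first. The directions, and the first two positions in large first batches, range over sets of bounded measure. These factors total $L^{O(\ell)}\le T$ per thread.

*Undesignated atoms.* Now fix all of the new variables. This fixes the threads, and hence their cores. The positions in each triple have become functions of the undesignated atoms before its first time. Where no solution exists, define them arbitrarily and give the integrand the value zero.

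The resulting run is adapted to the undesignated Poisson process, so $E$ and $V$ are predictable for it. Closedness forbids any undesignated atom in $V$ with mark at most $1-\zeta$. By the void bound, this happens together with (8) with probability at most

$$\exp\Big(-\Big|\bigcup_i\text{core}_i\Big|+O(\ell q)\Big),$$

where we used $\zeta L\le1$.

What remains is the integral of $w$ over connected tuples anchored in $B(0,2)\times[0,n]$. By Lemma 14, the probability for a given $q$ is at most $O(n)(\lambda T^{O(1)})^q$. The sum over $q\ge k$ is $O(n^{1-R/24})$. ∎

**Lemma 16.** *Outside the event of Lemma 15, condition (A) holds throughout $[0,\tau]$ for small boxes.*

*Proof.* We define the *closure* of a fine step recursively. Consider each earlier waypoint that another node took at a time outside $E$, when our node was unsuspended and was exposed at that waypoint. The winner was exposed there too, so it was near. By Lemma 13, it was unsuspended and its step was fine. The closure consists of our step and the closures of these earlier steps, of which there are at most $L$ by Lemma 12.

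Take the nodes occurring in a closure, each with its last step in the closure. They form a connected closed family. A union of closures likewise gives a closed family.

If some closure involved at least $k$ nodes, the earliest such closure would involve at most $1+L(k-1)\le Lk$. This is excluded, so every closure involves fewer than $k$ nodes.

Suppose that $k+1$ nodes arrive at a small box of size $\rho$ within time $T/v(\beta)\le2T\rho^{-d}$. The union of the closures of these arrivals involves between $k$ and $k(k+1)\le Lk$ nodes. Each arrival belongs to an item delivered within time $2M$ of it. Since balls are nested, the center after that item is within $\sqrt2\rho$ of the center at the arrival. The $k+1$ threads are therefore pairwise linked. The family is connected and closed, which is again excluded. ∎

### 4.9 Counting the Nodes

*Proof of Theorem 2.* By Lemmas 9, 11, 15 and 16, with probability $1-O(n^{-8})$ we have (G1)–(G3) and $\tau=t^*$. Suppose that at most $t^*\Gamma^{-d-2}$ nodes exist at time $t^*$. Define $s_1$ by $s_1^{d/2}=\Gamma/t^*$.

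At any time, the balls of the nodes with slack below $s_1$ have total volume $O(\Gamma^{-d-1})=o(|U_0|)$. On $U_0$ the barrier is zero, so any node with a positive bid there is exposed. By Lemma 8, each $z\in U_0$ receives a positive bid from a node with slack at least $s_1$ for a total time

$$\preceq t^*/T+t^*/\Gamma,$$

which is $o(t^*)$.

All bids are therefore negative on a fraction $1-o(1)$ of $U_0\times[0,t^*]$, and every waypoint in this predictable region creates a node. By (1) and (G2), there are $\Omega(t^*\Gamma^{-d})$ such waypoints. This contradicts our supposition.

Since at most $n$ waypoints have arrived by time $t^*$,

$$K_n>t^*\Gamma^{-d-2}=n\exp(-O(\ell^{18})). \qquad ∎$$

## 5 Conclusions

On every Gaussian source, `Learn-Structure` creates $n^{1-o(1)}$ nodes, while $\Theta(n^{d/(d+2)})$ are necessary and sufficient. In dimension seven, which Dixon et al. use, the excess factor is $n^{2/9-o(1)}$. No fixed choice of $\epsilon$ changes these exponents. Online operation does not force the loss, since the quadtree rule of Theorem 1 is also online and meets the same budget.

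The results are asymptotic. The exponent 18 has not been optimized, and the bound is not informative for programs of a few thousand waypoints, so it does not bear on the experiments of Dixon et al. The proof also requires nondegenerate emissions and positive initial and transition probabilities. It does not cover left-right models, or orientations constrained exactly to the unit sphere. The precise order of $n/K_n$ remains open.
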